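\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Poly}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\Rf}{\mathrm{Ref}}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\jet}{\mathrm{jet}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\view}{\mathrm{view}}
\newcommand{\takeaway}[2]{\medskip\noindent\fbox{\parbox{0.975\linewidth}{\textbf{Takeaway #1:} #2}}\medskip}

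\title{On the Hardness of Calibration in Multi-Distribution Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor that is minimax optimal over several distributions need not be calibrated on any of them, and restoring calibration can cost refinement. We determine the best trade-off between the two that an efficient algorithm can guarantee under the log-loss. Consider $k$ distributions that share a feature marginal and have $K$ equally likely labels. When the labels are predictable, a coin toss between the pooled Bayes predictor and the constant predictor attains the line
\[
\frac{\text{calibration error}}{\log k}+\frac{\text{refinement error}}{\log K}\approx 1 .
\]
We prove that it is NP-hard to get below this line by any constant $\eps>0$, already for $k=2$. This holds even when the Bayes predictor of every distribution is given, and some small circuit is perfectly calibrated on all of them with refinement error at most $\eps\log K$. The learner may output any circuit. Thus an efficient learner that insists on calibration may have to discard almost all the information in the features, even when calibration and accuracy are compatible.
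\end{abstract}

\section{Introduction}

In \emph{multi-distribution learning} (MDL), one predictor has to serve several populations. The usual objective is its worst-case risk, and the sample complexity of this objective is well understood \citep{haghtalab2022,zhang2024}. The people who act on a forecast need more than low risk. A hospital that uses a shared diagnostic model wants the stated probabilities to be right for its own patients, so the model should be \emph{calibrated} on each population. It should also be \emph{refined}: its forecasts should narrow down the outcome.

For a single distribution the Bayes predictor meets both demands. \citet{verma2024} observed that this fails in MDL. The minimax predictor is the Bayes predictor of a distribution of maximum generalized entropy. It is calibrated there, and its calibration error elsewhere is at most an entropy gap. They concluded that MDL has an inherent calibration--refinement trade-off, and noted that their analysis gives no informative lower bound. Two questions remain. How severe can the trade-off be? And when the populations do admit a predictor that is both calibrated and refined, can one be found?

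We answer both for the log-loss. There is a trivial trade-off, obtained by ignoring the features some fraction of the time. We show that on some instances no predictor does appreciably better. Our main result is that no efficient algorithm does better \emph{even on instances with an essentially ideal predictor}, unless $\mathrm{NP}=\mathrm{RP}$. Estimation plays no part, since the learner is given every conditional probability. The learner is not confined to a hypothesis class. The result also survives when calibration is weakened to one explicit, efficiently computable test per distribution.

\paragraph{Summary of Results} 1.~Proposition~\ref{prop:coin} gives the trade-off attained by a coin toss. 2.~Theorem~\ref{thm:main} shows that any constant improvement on it is NP-hard. Theorem~\ref{thm:table} extends this to distributions given as full probability tables, provided NP has no subexponential algorithms. 3.~Corollary~\ref{cor:uncond} shows, with no complexity assumption, that the same line is the worst-case trade-off over all predictors. 4.~Section~\ref{sec:consequences} draws consequences for decision-making, distributionally robust optimization and fairness.

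\section{Background}

\paragraph{Notation} The feature space $\X$ and the label space $\Y$ are finite, and $K=|\Y|$. A \emph{predictor} $h$ is a possibly randomized map from $\X$ to the simplex $\Delta(\Y)$. We write $p$ for its forecast, which is independent of the label $y$ given the feature $x$. Shannon entropy is $H$, binary entropy is $H_2$, mutual information is $I$, and total variation distance is $\TV$. Logarithms are natural unless a base is shown.

\subsection{Calibration and Refinement}

\begin{definition}
\textit{(Errors of a predictor)}. For a distribution $Q$ on $\X\times\Y$, let $Q(\cdot\mid p)$ be the law of the label given the forecast. Define
\begin{align*}
\Cal_Q(h)&=\E_Q\,\KL\big(Q(\cdot\mid p)\,\|\,p\big), &
\Rf_Q(h)&=\E_Q\,H\big(Q(\cdot\mid p)\big),\\
\ECE_Q(h)&=\E_Q\,\TV\big(Q(\cdot\mid p),\,p\big), &
\Loss_Q(h)&=\E_Q\,[-\log p(y)] .
\end{align*}
The predictor is \emph{perfectly calibrated} on $Q$ if $Q(\cdot\mid p)=p$ almost surely.
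\end{definition}

The first two quantities are the calibration and refinement errors of the log-loss. They satisfy $\Loss_Q=\Cal_Q+\Rf_Q$ \citep{degroot1983,brocker2009}. The expected calibration error bounds how far a forecast can mislead a decision-maker about a bounded cost: for every $c:\Delta(\Y)\times\Y\to[0,1]$,
\begin{equation}\label{eq:test}
\E_Q\Big[c(p,y)-\sum_{y'}p(y')\,c(p,y')\Big]\le \ECE_Q(h).
\end{equation}

\subsection{Computation}

A \emph{circuit for a predictor} takes $x$, may use randomness, and outputs the $K$ entries of $p$ as rationals. We let circuits draw uniformly from finite ranges. Simulating these draws with fair bits changes probabilities by an exponentially small amount, which does not affect our reductions.

A \emph{coloring} of a graph $G=(V,E)$ is any map $V\to\{0,1,2\}$. Its \emph{value} is the fraction of edges whose endpoints get different colors. The only deep result we use is the following form of the PCP theorem.

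\begin{theorem}\label{thm:pcp}
\textit{(Gap coloring)}. \citep{almss1998,petrank1994}. There is $\gamma>0$ for which it is NP-hard to distinguish graphs that have a coloring of value $1$ from graphs in which every coloring has value at most $1-\gamma$.
\end{theorem}

\section{The Trade-off in MDL}

\paragraph{Setting and Goal} An instance consists of distributions $Q_1,\dots,Q_k$ on $\X\times\Y$, with $k\ge2$. The predictor is not told which of them generated its input. We write $\Cal_i$ for $\Cal_{Q_i}$ and $\overline{\Cal}=\frac1k\sum_i\Cal_i$, and likewise for the other errors. Our upper bounds hold for every $i$ and our lower bounds hold for the averages. Both therefore apply to the worst case over $i$.

\begin{definition}
\textit{(Balanced and compatible instances)}. An instance is \emph{balanced} if the $Q_i$ have the same feature marginal and each has the uniform label marginal. It is \emph{$\eps$-compatible} if some predictor is perfectly calibrated on every $Q_i$ and each of its forecasts is supported on at most $K^\eps$ labels.
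\end{definition}

On a balanced instance the constant uniform forecast is perfectly calibrated everywhere. On an $\eps$-compatible instance some predictor has $\Cal_i=\ECE_i=0$ and $\Rf_i=\Loss_i\le\eps\log K$ for all $i$, so there is almost nothing to trade.

Let $\bar h(x)=\frac1k\sum_iQ_i(\cdot\mid x)$ be the \emph{pooled} predictor. Let $h_\theta$ output $\bar h(x)$ with probability $\theta$ and the uniform forecast otherwise.

\begin{proposition}\label{prop:coin}
\textit{(The coin-toss trade-off)}. Take a balanced instance with $H_{Q_i}(y\mid x)\le\eps\log K$ for all $i$, for example an $\eps$-compatible one. For all $\theta\in[0,1]$ and all $i$,
\[
\frac{\Cal_i(h_\theta)}{\log k}\le\theta,\qquad
\frac{\ECE_i(h_\theta)}{1-1/k}\le\theta,\qquad
\frac{\Rf_i(h_\theta)}{\log K}\le\frac{\Loss_i(h_\theta)}{\log K}\le1-\theta+\eps+\frac{\log k}{\log K}.
\]
\end{proposition}

\begin{proof}
Since $\bar h(x)\ge Q_i(\cdot\mid x)/k$, we have $\KL(Q_i(\cdot\mid x)\|\bar h(x))\le\log k$ and $\TV(Q_i(\cdot\mid x),\bar h(x))\le1-1/k$. By convexity, conditioning on more than the forecast can only increase either calibration error. Condition on the coin, and also on $x$ when the coin selects $\bar h$. When it does not, the label is uniform and the error is zero. This gives the first two bounds. The last follows from $\Loss_i(\bar h)\le H_{Q_i}(y\mid x)+\log k$.
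\end{proof}

\begin{definition}
\textit{(Trivial predictors)}. A predictor is \emph{$\eps$-trivial} if both
\begin{equation}\label{eq:line}
\frac{\overline{\Cal}}{\log k}+\frac{\overline{\Rf}}{\log K}\ge1-\eps
\qquad\text{and}\qquad
\frac{\overline{\ECE}}{1-1/k}+\frac{\overline{\Loss}}{\log K}\ge1-\eps .
\end{equation}
\end{definition}

The coin toss makes both sums at most about $1$, at every level of calibration error. On an $\eps$-compatible instance, the best predictor makes both at most $\eps$.

\takeaway{1}{Calibration can be bought by ignoring the features at random. Removing a given fraction of the largest possible calibration error then costs the same fraction of the information.}

\section{Hardness of Calibration in MDL}\label{sec:hard}

An instance is given \emph{succinctly} if we have a circuit that samples the feature marginal and a circuit that maps $x$ to the $k$ vectors $Q_i(\cdot\mid x)$. This is more than sample access: the learner knows every Bayes predictor.

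\begin{theorem}\label{thm:main}
\textit{(The coin toss is optimal)}. Fix $k\ge2$ and $\eps\in(0,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm solves the following task with probability at least $1/2$.
\begin{itemize}
\item[] \emph{Input:} a succinct balanced instance with $k$ distributions, and a number $\sigma$ in unary.
\item[] \emph{Promise:} the instance is $\eps$-compatible, through a predictor with a circuit of size at most $\sigma$.
\item[] \emph{Output:} a circuit for any predictor that is not $\eps$-trivial.
\end{itemize}
\end{theorem}

For example, with two distributions it is hard to reach expected calibration error $0.25$ together with log-loss $0.49\log K$, even when error $0$ and log-loss $0.001\log K$ are attainable. The promised predictor may be taken deterministic. To see this, append its random draws to the features; a predictor on the enlarged features is a randomized predictor on the original ones.

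The hardness persists when the algorithm has time to inspect every feature value.

\begin{theorem}\label{thm:table}
\textit{(Tabulated instances)}. Fix $k\ge2$ and $\eps\in(0,1/2)$, and assume $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$. Consider balanced instances given by their probability tables.
\begin{enumerate}
\item[(a)] No deterministic algorithm running in time $\exp\big((\log|\X|)^{O(1)}K^{o(1)}\big)$ distinguishes $\eps$-compatible instances from instances on which every predictor is $\eps$-trivial.
\item[(b)] For some constant $C$, no deterministic polynomial-time algorithm does so even if, in the compatible case, the calibrated forecasts are supported on at most $(\log K)^C$ labels.
\end{enumerate}
\end{theorem}

\paragraph{Idea of the Proof} We encode a coloring in a random multivariate polynomial. A feature shows an edge and a small part of the polynomial. This part reveals two distinct colors at the endpoints and nothing else about the coloring, so features can be sampled without knowing one. A label holds $k$ slots for edges and a short digest of the polynomial, which we call the anchor. Under $Q_i$, slot $i$ holds the edge of the feature and the other slots hold fresh random edges.

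Someone who knows a proper coloring can complete the feature to a whole polynomial and then forget the edge. The resulting forecast is sharp, and it is calibrated on every $Q_i$. Conversely, once the label is confined to a list of $K^{1-\eps}$ candidates, the anchor determines a coloring of the \emph{whole} graph, and this coloring is almost always proper on the edge of the feature. After a constant number of repetitions there are two cases. Either the colorings have high value, or they expose which slot is the true one. In the second case the label identifies the distribution, which rules out calibration.

\subsection{Decoding a Polynomial from Its Derivatives}

Let $q$ be prime and $\F=\F_q$. For $\varphi\in\F[\lambda]$ and $a\in\F$, write
\[
\jet_a\varphi=\big(\varphi(a),\varphi'(a),\dots,\varphi^{(s-1)}(a)\big)\in\F^s .
\]

\begin{lemma}\label{lem:decode}
\textit{(Decoding from a list)}. Let $1\le s\le N\le q$ and $2\le\nu\le q$. For every $A\subseteq\F^s$ with $|A|<\nu^s$ there is a map $D_A:\F^s\to\F[\lambda]$ such that every $\varphi$ of degree less than $N$ satisfies
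\[
\#\big\{a\in\F:\ \jet_a\varphi\in A\ \text{ and }\ D_A(\jet_a\varphi)\ne\varphi(a+\lambda)\big\}\le s\nu N .
\]
Given $A$, the map can be evaluated in time polynomial in $q^s$.
\end{lemma}

This is a pointwise form of the lossless expansion of multiplicity codes \citep{kalev2022}. The proof, in Appendix~\ref{app:decode}, uses their method and that of \citet{kopparty2015}. The important feature is that $A$ may be far larger than the number $q$ of evaluation points.

\subsection{The Distributions}

\paragraph{Parameters} Fix $k$, $\eps$ and $\gamma\in(0,1)$. Put $\alpha=\eps/5$. Decreasing $\eps$ only strengthens our results, so assume that $1/\alpha$ is an integer. Choose a rational $\zeta\in(0,\alpha]$ and an integer $t\ge1$ with
\[
H_2(\zeta)\le\alpha\log2,\qquad k(1-\gamma)^t\le\zeta/3 .
\]
These are constants. Let $G=(V,E)$ be a simple graph with at least one edge. Orient its edges arbitrarily and put $n=\max(|V|,|E|)$. Take integers $m\ge1$, $r\ge2$ and $s$ with
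\begin{equation}\label{eq:free}
r^m\ge n,\qquad \alpha s\ge ktm+tM+1,\qquad\text{where } M=2m+1 .
\end{equation}
Set
\[
d=m(r-1)+s,\qquad B=\binom{M+s-1}{M},\qquad N=\max(tB,\,d+1).
\]
Here $B$ counts the multi-indices $\beta\in\mathbb N^M$ with $|\beta|<s$, and $s\le B\le\min(2^{M+s},s^M)$. Let $q$ be the least prime with $q^\alpha\ge6(2t+1)sN/\zeta$, and let $\nu=\lceil q^{1-\alpha}\rceil$. Then $r,s\le N<q$ and $2\le\nu\le q$, and
\begin{equation}\label{eq:err}
(2t+1)\,s\nu N/q\le\zeta/3 .
\end{equation}

Except in the proof of Theorem~\ref{thm:table}(b), we take $m=\lceil\sqrt{\log_2n}\,\rceil$, $r=2^m$ and the least admissible $s$. Then $s=O(m)$, and $d,N,q$ are $2^{O(m)}$. Hence $q^s$ and $(d+1)^M$ are polynomial in $n$. Claims about polynomial time and size refer to this choice.

\paragraph{Colors and Views} Identify $V$ with a subset of $\{0,\dots,r-1\}^m\subseteq\F^m$. Give the vertex $v$ the direction
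\[
z_v=(1,v_1,\dots,v_m,v_1^2,\dots,v_m^2)\in\F^M .
\]
Let $\Poly$ be the space of polynomials in $X=(X_0,\dots,X_{2m})$ of total degree at most $d$. For $f\in\Poly$, let $\col_f(v)$ be the value at $z_v$ of the homogeneous part of $f$ of degree $d$. It is linear in $f$, and
\begin{equation}\label{eq:top}
\col_f(v)=\text{the coefficient of $\lambda^d$ in } f(b+\lambda z_v),\qquad\text{for every } b\in\F^M .
\end{equation}
For an edge $e=(u,v)$ and a point $b\in\F^M$, define
\[
\view(f,e,b)=\Big(e,\ b,\ \big((\partial^\beta f)(b+\lambda z_u+\mu z_v)\big)_{|\beta|<s}\Big).
\]
Its last component is a list of $B$ polynomials in $(\lambda,\mu)$. By \eqref{eq:top}, the view determines $\col_f(u)$ and $\col_f(v)$. The next lemma shows that it leaves all other colors free.

\begin{lemma}\label{lem:mask}
\textit{(Invisible recoloring)}. The map $f\mapsto\col_f$ is onto $\F^V$. For every edge $e=(u,v)$, point $b$ and vertex $w\notin\{u,v\}$, there is an explicit $\Phi_w\in\Poly$ such that $\col_{\Phi_w}$ is the indicator of $w$ and $\view(\Phi_w,e,b)=\view(0,e,b)$.
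\end{lemma}

\begin{proof}
For any vertex $w$, the polynomial
\[
\Lambda_w(X)=\prod_{j=1}^m\ \prod_{\substack{0\le c<r\\c\ne w_j}}\frac{X_j-cX_0}{w_j-c}
\]
is homogeneous of degree $d-s$. It equals $1$ at $z_w$ and $0$ at the direction of every other vertex. The polynomials $\Lambda_wX_0^s$ prove the first claim.

Next, $z_u,z_v,z_w$ are linearly independent. Otherwise, as they are distinct and have first coordinate $1$, we would have $z_w=(1-c)z_u+cz_v$ with $c\notin\{0,1\}$. Choose $j$ with $u_j\ne v_j$. Comparing coordinates $j$ and $m+j$ gives $c(1-c)(u_j-v_j)^2=0$, a contradiction.

So there is a linear form $L$ with $L(z_u)=L(z_v)=0$ and $L(z_w)=1$. Put $\Phi_w=\Lambda_w(X)\,L(X-b)^s$. Its part of degree $d$ is $\Lambda_wL^s$, which has the required values. Each of its derivatives of order less than $s$ is divisible by $L(X-b)$, and so vanishes on substituting $X=b+\lambda z_u+\mu z_v$.
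\end{proof}

\paragraph{Features} For $e=(u,v)$, let $\Poly_e$ be the set of $f\in\Poly$ for which $\col_f(u)$ and $\col_f(v)$ are distinct elements of $\{0,1,2\}$. It is a union of six parallel affine subspaces. Independently for $j=1,\dots,t$, draw $e_j=(u_j,v_j)\in E$ and $b_j\in\F^M$ uniformly, and then $f_j\in\Poly_{e_j}$ uniformly. Under every $Q_i$ the feature is
\[
x=\big(\view(f_j,e_j,b_j)\big)_{j=1}^t ,
\]
and $\X$ is the set of its possible values.

\paragraph{Labels} Let $\Y=(E^t)^k\times\F\times\F^s$. A label $y=(\mathbf e^1,\dots,\mathbf e^k,\kappa)$ has $k$ \emph{slots} $\mathbf e^i\in E^t$ and an \emph{anchor} $\kappa\in\F\times\F^s$. Under $Q_i$ it is drawn from $x$ as follows.
\begin{enumerate}
\item For each $j$, draw $\lambda_j,\mu_j\in\F$ uniformly and put $b_j'=b_j+\lambda_jz_{u_j}+\mu_jz_{v_j}$. Read the list $\tau_j=(\partial^\beta f_j(b_j'))_{|\beta|<s}\in\F^B$ from the $j$th view.
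\item Let $g\in\F[\lambda]$ be the polynomial of degree less than $tB$ with coefficient list $(\tau_1,\dots,\tau_t)$. Draw $a\in\F$ uniformly and put $\kappa=(a,\jet_ag)$.
\item Put $\mathbf e^i=(e_1,\dots,e_t)$. Draw the other slots uniformly and independently.
\end{enumerate}
We have $K=|E|^{kt}q^{s+1}$ and $|E|\le q^m$. So \eqref{eq:free} gives $q^s\le K\le q^{(1+\alpha)s}$, and hence
\begin{equation}\label{eq:sizes}
|E|^{kt}q^{tM+1}\le K^\alpha,\qquad k\le K^\alpha,\qquad \nu^s\ge K^{1-2\alpha}.
\end{equation}

\begin{lemma}\label{lem:basic}
\textit{(Loss minimization is easy)}. For every graph, the instance is balanced and has a succinct description computable in polynomial time. The pooled predictor minimizes $\max_i\Loss_i$, and $\Loss_i(\bar h)\le2\alpha\log K$.
\end{lemma}

\begin{proof}
Condition on the slots, on the $b_j,\lambda_j,\mu_j$ and on $a$. The law of $f_j$ is invariant under adding a polynomial of degree less than $s$. Since $q>s$, such polynomials realize every list of derivatives at $b_j'$. So $g$ is uniform among polynomials of degree less than $tB$. As $tB\ge s$, the vector $\jet_ag$ is uniform. Thus the label is uniform under each $Q_i$.

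Sampling $x$ is linear algebra in dimension at most $(d+1)^M$. Steps 1--3 have $|E|^{(k-1)t}q^{2t+1}\le K^\alpha$ equally likely outcomes. Enumerating them gives $Q_i(\cdot\mid x)$. It also follows that $\Loss_i(\bar h)\le\alpha\log K+\log k\le2\alpha\log K$. Finally, $\bar h$ minimizes $\overline{\Loss}$, and its $k$ losses are equal by the symmetry of the slots. So it is minimax.
\end{proof}

\subsection{From a Coloring to a Calibrated Predictor}

\begin{proposition}\label{prop:complete}
\textit{(Completeness)}. If $G$ has a coloring of value $1$, then some predictor is perfectly calibrated on every $Q_i$ and has forecasts supported on at most $|E|^{kt}q^{tM+1}\le K^\alpha$ labels. It has a circuit of polynomial size.
\end{proposition}

\begin{proof}
Fix a coloring of value $1$, and let $\mathcal C$ consist of the six colorings obtained by permuting its colors. Let $\Poly^*=\{f\in\Poly:\col_f\in\mathcal C\}$.

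Fix $e=(u,v)$ and $b$. For $f\in\Poly_e$, exactly one $\chi\in\mathcal C$ agrees with $\col_f$ at $u$ and $v$. Define
\[
f^*=f+\sum_{w\notin\{u,v\}}\big(\chi(w)-\col_f(w)\big)\Phi_w .
\]
By Lemma~\ref{lem:mask}, $\col_{f^*}=\chi$ and $\view(f^*,e,b)=\view(f,e,b)$. On each of the six affine pieces of $\Poly_e$, the map $f\mapsto f^*$ is an affine projection onto the corresponding piece of $\Poly^*$. It therefore sends the uniform law on $\Poly_e$ to the uniform law on $\Poly^*$, which does not depend on $(e,b)$.

Consequently $F=(f_1^*,\dots,f_t^*)$ is independent of $(e_j,b_j)_{j\le t}$, and $x=(\view(f_j^*,e_j,b_j))_{j\le t}$. The predictor samples $F$ from its conditional law given $x$. To do so, it draws a uniform solution $f_j\in\Poly$ of the linear system that prescribes the $j$th view, and computes $f_j^*$. It then outputs the law $p_F$ of the following label. All slots, all points $b_j'\in\F^M$ and $a$ are uniform and independent, and the anchor is computed from $F$ as in steps 1--2. The support of $p_F$ has at most $|E|^{kt}q^{tM+1}$ elements, and $p_F$ can be computed by enumeration.

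Now work under $Q_i$ and condition on $F$. The pairs $(e_j,b_j)$ are still uniform and independent. So $b_j'$ is uniform given $e_j,\lambda_j,\mu_j$, and the pairs $(e_j,b_j')$ are uniform and independent too. Step 1 reads the derivatives of $f_j^*$ at $b_j'$, because $x$ consists of views of $F$. Hence $Q_i(\cdot\mid F)=p_F$ for every $i$. The tower property gives $Q_i(\cdot\mid p)=p$.
\end{proof}

\subsection{From a Calibrated Predictor to a Coloring}

\begin{lemma}\label{lem:commit}
\textit{(A short list determines colorings)}. From any $T\subseteq\Y$ with $|T|<\nu^s$ one can compute, in polynomial time, colorings $\chi^T_{\kappa,j}$ indexed by all anchors $\kappa$ and all $j\le t$, with the following property. Say that $\kappa$ \emph{accepts} a slot if, for each $j$, the coloring $\chi^T_{\kappa,j}$ gives different colors to the endpoints of the $j$th edge of the slot. Then for every $x\in\X$ and every $i$,
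\[
Q_i\big(y\in T\text{ and }\kappa\text{ does not accept }\mathbf e^i\ \big|\ x\big)\le\zeta/3 .
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:decode} twice. Let $A_0$ be the set of $\omega\in\F^s$ such that some label in $T$ has an anchor of the form $(a,\omega)$. For any anchor $\kappa=(a,\omega)$, substitute $\lambda-a$ for $\lambda$ in $D_{A_0}(\omega)$. Split the first $tB$ coefficients of the result into blocks $\hat\tau_1(\kappa),\dots,\hat\tau_t(\kappa)\in\F^B$.

By the chain rule, each vertex $v$ has a linear map $\pi_v:\F^B\to\F^s$ that sends $(\partial^\beta f(b))_{|\beta|<s}$ to $\jet_0$ of $f(b+\lambda z_v)$, for all $f$ and $b$. Put
\[
A_{j,v}=\{\pi_v\hat\tau_j(\kappa):\ \kappa\text{ is the anchor of a label in }T\}.
\]
The sets $A_0$ and $A_{j,v}$ have at most $|T|$ elements. Let $\chi^T_{\kappa,j}(v)$ be the coefficient of $\lambda^d$ in $D_{A_{j,v}}(\pi_v\hat\tau_j(\kappa))$ if it lies in $\{0,1,2\}$, and let it be $0$ otherwise. There are $q^{s+1}$ anchors, so all this takes polynomial time.

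Fix $x$, and fix polynomials $f_j\in\Poly_{e_j}$ that produce it. We consider $2t+1$ bad events.
\begin{itemize}
\item The first is that $\jet_ag\in A_0$ but $D_{A_0}(\jet_ag)\ne g(a+\lambda)$. The point $a$ is uniform and independent of $g$, so this has probability at most $s\nu N/q$.
\item For each $j$, let $\varphi(\lambda)=f_j(b_j+\mu_jz_{v_j}+\lambda z_{u_j})$, so that $\pi_{u_j}\tau_j=\jet_{\lambda_j}\varphi$. The bad event is that this vector lies in $A_{j,u_j}$ but $D_{A_{j,u_j}}$ does not map it to $\varphi(\lambda_j+\lambda)$. The point $\lambda_j$ is uniform and independent of $\varphi$, so this has probability at most $s\nu N/q$.
\item For each $j$ there is a symmetric event for $v_j$, with $\lambda_j$ and $\mu_j$ exchanged.
\end{itemize}
By \eqref{eq:err}, their union has probability at most $\zeta/3$.

Suppose that $y\in T$ and no bad event occurs. Then $\jet_ag\in A_0$, so $\hat\tau_j(\kappa)=\tau_j$ for all $j$. Hence $\pi_{u_j}\tau_j\in A_{j,u_j}$, and the second decoder is also correct. By \eqref{eq:top}, $\chi^T_{\kappa,j}(u_j)=\col_{f_j}(u_j)$, and likewise for $v_j$. These two colors differ because $f_j\in\Poly_{e_j}$. So $\kappa$ accepts $\mathbf e^i$.
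\end{proof}

Call $T$ \emph{revealing} if some $\chi^T_{\kappa,j}$ has value greater than $1-\gamma$. From now on, let $S$ be uniform on $\{1,\dots,k\}$, let $(x,y)\sim Q_S$, and let $p$ be the forecast at $x$. Then $(x,p)$ is independent of $S$.

\begin{proposition}\label{prop:sound}
\textit{(Information forces miscalibration)}. Take any predictor and any measurable rule $p\mapsto T(p)\subseteq\Y$ with $|T(p)|<\nu^s$. Suppose that $T(p)$ is revealing with probability at most $\zeta/3$, and let $\theta=\Pr[y\in T(p)]$. Then
\[
\frac{\overline{\Cal}}{\log k}\ge\theta-2\alpha
\qquad\text{and}\qquad
\frac{\overline{\ECE}}{1-1/k}\ge\theta-2\alpha .
\]
\end{proposition}

\begin{proof}
Using the colorings of $T(p)$, let $\hat S(p,y)$ be the index of the first slot that the anchor accepts, or $1$ if there is none. Let $W$ be the event that $y\in T(p)$ and $\hat S\ne S$.

Given $(S,x,p)$, the label has law $Q_S(\cdot\mid x)$, so Lemma~\ref{lem:commit} applies. Each slot other than $S$ is uniform given $(S,x,p,\kappa)$. If $T(p)$ is not revealing, such a slot is accepted with probability at most $(1-\gamma)^t$. The event $W$ requires a revealing list, a rejected true slot with $y\in T(p)$, or an accepted fresh slot. Therefore
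\[
\Pr[W]\le\zeta/3+\zeta/3+(k-1)(1-\gamma)^t\le\zeta .
\]

The event that $y\in T(p)$ and $W$ fails has probability at least $\theta-\zeta$, and on it $S$ is a function of $(p,y)$. So
\[
H(S\mid p,y)\le H(\mathbf 1_W)+H(S\mid p,y,\mathbf 1_W)\le H_2(\zeta)+(1-\theta+\zeta)\log k .
\]
Also,
\begin{equation}\label{eq:mi}
\overline{\Cal}=I(S;y\mid p)+\E\,\KL\big(\Pr[y=\cdot\mid p]\,\|\,p\big)\ge I(S;y\mid p)=\log k-H(S\mid p,y).
\end{equation}
The first bound follows, since $\zeta\le\alpha$ and $H_2(\zeta)\le\alpha\log k$.

For the second bound, define
\begin{equation}\label{eq:audit}
c_i(p,y)=\mathbf 1\{y\in T(p),\ \hat S(p,y)=i\}+\tfrac1k\,\mathbf 1\{y\notin T(p)\}.
\end{equation}
These functions take values in $[0,1]$ and sum to $1$. Apply \eqref{eq:test} to $c_i$ and $Q_i$, and average over $i$. As $p$ has the same law under every $Q_i$,
\begin{equation}\label{eq:gap}
\overline{\ECE}\ \ge\ \frac1k\sum_i\E_{Q_i}c_i-\frac1k\ \ge\ \theta-\zeta+\frac{1-\theta}k-\frac1k\ =\ \Big(1-\frac1k\Big)\theta-\zeta .
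\end{equation}
Divide by $1-1/k\ge1/2$.
\end{proof}

\begin{corollary}\label{cor:extract}
\textit{(Extraction)}. Let $T^*(p)=\{y:p(y)>\nu^{-s}\}$. If a predictor is not $\eps$-trivial, then $T^*(p)$ is revealing with probability greater than $\zeta/3$.
\end{corollary}

\begin{proof}
Note that $|T^*(p)|<\nu^s$. Suppose that $T^*(p)$ is revealing with probability at most $\zeta/3$, and let $\theta=\Pr[y\in T^*(p)]$. A label outside $T^*(p)$ incurs loss at least $\log\nu^s$. By \eqref{eq:sizes},
\begin{equation}\label{eq:loss}
\overline{\Loss}/\log K\ge(1-\theta)(1-2\alpha)\ge1-\theta-2\alpha .
\end{equation}
With Proposition~\ref{prop:sound}, this shows that the second sum in \eqref{eq:line} is at least $1-4\alpha$. If $\overline{\Cal}\ge\log k$, the first sum is at least $1$. Otherwise $\overline{\Rf}\ge\overline{\Loss}-\log k\ge\overline{\Loss}-\alpha\log K$, and the first sum is at least $1-5\alpha=1-\eps$. So the predictor is $\eps$-trivial.
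\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the algorithm exists, and take $\gamma$ from Theorem~\ref{thm:pcp}. Given $G$, build the instance and let $\sigma$ be the polynomial size bound of Proposition~\ref{prop:complete}. Run the algorithm for its allotted time. Sample $x$ and run the output circuit on it. Accept if this yields a forecast $p$ for which $T^*(p)$ is revealing. By Lemmas~\ref{lem:basic} and~\ref{lem:commit}, this takes polynomial time.

If every coloring of $G$ has value at most $1-\gamma$, no set is revealing and we never accept. If $G$ has a coloring of value $1$, the promise holds by Proposition~\ref{prop:complete}. By Corollary~\ref{cor:extract}, we then accept with probability at least $\zeta/6$, a constant. Hence $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

Theorem~\ref{thm:table} follows by writing out the same instances as tables; see Appendix~\ref{app:table}. The construction also settles the worst-case trade-off for predictors of unlimited complexity.

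\begin{corollary}\label{cor:uncond}
\textit{(Worst-case trade-off)}. For every $k\ge2$ and $\eps\in(0,1)$ there is a balanced instance with minimax log-loss at most $\eps\log K$ on which every predictor is $\eps$-trivial.
\end{corollary}

\begin{proof}
Take the complete graph on four vertices and $\gamma=1/6$. No set is revealing. Apply Lemma~\ref{lem:basic} and Corollary~\ref{cor:extract}.
\end{proof}

\paragraph{Guide to Practitioners} Full calibration over many labels is expensive to verify, so it is common to ask only that a few tests be passed. That does not avoid the hardness. The proof uses $\overline{\ECE}$ only through the first inequality in \eqref{eq:gap}, for the $k$ functions in \eqref{eq:audit} with $T=T^*$. These are fixed before learning and run in polynomial time, and their bias can be estimated from $O(\eps^{-2}\log k)$ samples each. So it is already hard to give one known decision-maker per population a correct estimate of their cost while keeping the log-loss small. Two changes of setting do remove the obstacle. If the population is known at prediction time, each can use its own Bayes predictor. If the populations differ only in their feature marginals, they share one.

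\takeaway{2}{No polynomial-time method can guarantee a better trade-off than the coin toss, unless $\mathrm{NP}=\mathrm{RP}$. This is so for two known distributions, and even when a perfectly calibrated predictor with nearly optimal loss exists.}

\section{Related Work}

\paragraph{Calibration in MDL} The closest work is that of \citet{verma2024}, who use the maximum entropy principle of \citet{grunwald2004} to study calibration at the minimax predictor. \citet{frohlich2024} show that, for imprecise forecasts, the forecast with the best score need not be calibrated. Our results cover every predictor, including those that give up risk to gain calibration. Multicalibration \citep{hebert2018} and outcome indistinguishability \citep{dwork2021} concern one distribution, whose Bayes predictor satisfies all the constraints. Given that predictor, as our learner is, those problems are solved.

\paragraph{Hardness of Calibration and Invariance} Known barriers for calibration concern online forecasting \citep{hazan2012}, auditing with many labels \citep{gopalan2024}, the size of multicalibrated predictors over large alphabets \citep{hu2025}, sample complexity \citep{collina2026}, and computing the distance to calibration \citep{qiao2026}. \citet{wald2021} identified calibration on several domains as a form of invariance. For linear models, \citet{gu2025} proved that deciding whether two environments admit a nontrivial invariant predictor is NP-hard. \citet{bruno2026} proved that the information bottleneck and the privacy funnel are NP-hard to approximate within inverse-polynomial additive error. Theorem~\ref{thm:main} places no restriction on the form of the predictor, and its gap spans essentially the whole range of the objective. There are barriers to basing the hardness of improper learning on NP-hardness \citep{applebaum2008}. They concern tasks that the Bayes predictor solves, and in our instances the Bayes predictors are easy to compute but do not solve the task.

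\paragraph{Techniques} Hiding a coloring by permuting its colors comes from the zero-knowledge proof of \citet{gmw1991}. The anchor plays the role of the short commitment to a long proof in \citet{kilian1992}. Here it is made binding by the low entropy of the forecast, with no cryptographic assumption. Encoding by derivatives and decoding along lines come from multiplicity codes \citep{ksy2014}. Defining a global function from the data at one point follows \citet{stv2001}. Lemma~\ref{lem:decode} adapts \citet{kopparty2015} and \citet{kalev2022}, and the latter builds on \citet{guv2009}. Our contribution is the reduction that combines these ideas, in which calibration forces the challenge to be independent of the commitment.

\section{Consequences}\label{sec:consequences}

\paragraph{Decision-Making} The obstacle also appears for a bounded cost. Consider a decision-maker who turns each forecast into a shortlist $T(p)$ and pays $1$ if the label is not on it. On an $\eps$-compatible instance, a calibrated predictor supports lists of $K^\eps$ labels at no cost.

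\begin{corollary}
\textit{(Shortlists)}. Theorem~\ref{thm:main} remains true if the required output is a pair of circuits, for a predictor and for a rule with $|T(p)|\le K^{1-\eps}$, such that
\[
\Pr[y\in T(p)]>\min\Big\{\frac{\overline{\Cal}}{\log k},\ \frac{\overline{\ECE}}{1-1/k}\Big\}+\eps .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:sizes}, $K^{1-\eps}<\nu^s$. By Proposition~\ref{prop:sound}, $T(p)$ is revealing with probability greater than $\zeta/3$. Use $T$ in place of $T^*$ in the proof of Theorem~\ref{thm:main}.
\end{proof}

\paragraph{Distributionally Robust Optimization} \citet{verma2024} suggest controlling calibration disparity through the choice of ambiguity set. A smaller set does reduce the disparity, but it does not make the remainder easier to remove. Let $\bar Q=\frac1k\sum_iQ_i$, fix a rational $\delta\in(0,1]$, and put $Q_i^\delta=(1-\delta)\bar Q+\delta Q_i$. The density of $Q_i^\delta$ with respect to $\bar Q$ lies in $[1-\delta,1+(k-1)\delta]$. On it, the pooled predictor has expected calibration error at most $\delta(1-1/k)$.

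\begin{corollary}
\textit{(Small ambiguity sets)}. Theorem~\ref{thm:main} remains true for instances of the form $(Q_i^\delta)_{i\le k}$, with the required output replaced by a predictor satisfying
\[
\frac{\overline{\ECE}}{\delta(1-1/k)}+\frac{\overline{\Loss}}{\log K}<1-\eps .
\]
\end{corollary}

\begin{proof}
The identity $Q_i(\cdot\mid F)=p_F$ is preserved by mixing, so completeness holds. The average distribution is unchanged, and hence so are $\overline{\Loss}$ and $\theta$ in \eqref{eq:loss}. Since $\sum_ic_i=1$, the quantity $\frac1k\sum_i\E_{Q_i}c_i-\frac1k$ in \eqref{eq:gap} is multiplied by exactly $\delta$. The proofs of Corollary~\ref{cor:extract} and Theorem~\ref{thm:main} now apply.
\end{proof}

\paragraph{Fairness and Invariance} Read $S$ as a protected attribute that is unavailable at prediction time. A representation $U$, computed from $x$ and possibly random, is \emph{invariant} if $I(S;y\mid U)=0$. In the fairness literature this property is called sufficiency.

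\begin{corollary}
\textit{(Invariant representations)}. Under the assumption of Theorem~\ref{thm:table}, no algorithm as in its part (a) distinguishes the following two cases:
\begin{itemize}
\item some invariant representation has $I(U;y)\ge(1-\eps)\log K$;
\item every representation has $I(U;y)\le\big(I(S;y\mid U)/\log k+\eps\big)\log K$.
\end{itemize}
\end{corollary}

\begin{proof}
On a compatible instance, let $U$ be the calibrated forecast. Now suppose that every predictor is $\eps$-trivial. Given $U$, forecast $p=\Pr[y=\cdot\mid U]$. Then $\overline{\Rf}\le\overline{\Loss}=\log K-I(U;y)$. Since $S$ is independent of $U$, the identity in \eqref{eq:mi} gives $\overline{\Cal}=I(S;y,p)\le I(S;y,U)=I(S;y\mid U)$. Substitute these bounds in \eqref{eq:line}.
\end{proof}

\section{Discussion}

\paragraph{Conclusions} The calibration--refinement trade-off in MDL has two sources. The distributions may admit no predictor that is both calibrated and informative. They may also admit one that cannot be found efficiently. On balanced instances the two have the same worst case, the line \eqref{eq:line}, and a coin toss attains it. Calibration alone and minimax risk alone are both easy on our instances. The hard step is to decide which information about the features to discard.

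\paragraph{Limitations and Future Work} These are worst-case results, and the number of labels is a polynomial whose degree grows as $\eps$ shrinks. They say nothing about a fixed number of labels. Nor do they cover the Brier score, which barely distinguishes $K^\eps$ equally likely candidates from $K$. For tabulated instances our reduction takes subexponential time, and we do not know whether the same gap is NP-hard in that model. It would also be useful to find conditions on the distributions, weaker than a shared Bayes predictor, under which the coin toss can be beaten efficiently.

\begin{thebibliography}{99}

\bibitem[Applebaum et~al.(2008)]{applebaum2008}
B.~Applebaum, B.~Barak, and D.~Xiao. On basing lower-bounds for learning on worst-case assumptions. In \emph{FOCS}, 2008.

\bibitem[Arora et~al.(1998)]{almss1998}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 1998.

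\bibitem[Br\"ocker(2009)]{brocker2009}
J.~Br\"ocker. Reliability, sufficiency, and the decomposition of proper scores. \emph{Quarterly Journal of the Royal Meteorological Society}, 2009.

\bibitem[Bruno \& Vaccaro(2026)]{bruno2026}
R.~Bruno and U.~Vaccaro. The information bottleneck and the privacy funnel are NP-hard. arXiv:2610.22272, 2026.

\bibitem[Collina et~al.(2026)]{collina2026}
N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

\bibitem[DeGroot \& Fienberg(1983)]{degroot1983}
M.~H. DeGroot and S.~E. Fienberg. The comparison and evaluation of forecasters. \emph{The Statistician}, 1983.

\bibitem[Dwork et~al.(2021)]{dwork2021}
C.~Dwork, M.~P. Kim, O.~Reingold, G.~N. Rothblum, and G.~Yona. Outcome indistinguishability. In \emph{STOC}, 2021.

\bibitem[Fr\"ohlich \& Williamson(2024)]{frohlich2024}
C.~Fr\"ohlich and R.~C. Williamson. Scoring rules and calibration for imprecise probabilities. arXiv:2410.23001, 2024.

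\bibitem[Goldreich et~al.(1991)]{gmw1991}
O.~Goldreich, S.~Micali, and A.~Wigderson. Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems. \emph{Journal of the ACM}, 1991.

\bibitem[Gopalan et~al.(2024)]{gopalan2024}
P.~Gopalan, L.~Hu, and G.~N. Rothblum. On computationally efficient multi-class calibration. In \emph{COLT}, 2024.

\bibitem[Gr\"unwald \& Dawid(2004)]{grunwald2004}
P.~D. Gr\"unwald and A.~P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. \emph{Annals of Statistics}, 2004.

\bibitem[Gu et~al.(2025)]{gu2025}
Y.~Gu, C.~Fang, Y.~Xu, Z.~Guo, and J.~Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv preprint, 2025.

\bibitem[Guruswami et~al.(2009)]{guv2009}
V.~Guruswami, C.~Umans, and S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{Journal of the ACM}, 2009.

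\bibitem[Haghtalab et~al.(2022)]{haghtalab2022}
N.~Haghtalab, M.~Jordan, and E.~Zhao. On-demand sampling: Learning optimally from multiple distributions. In \emph{NeurIPS}, 2022.

\bibitem[Hazan \& Kakade(2012)]{hazan2012}
E.~Hazan and S.~Kakade. (Weak) calibration is computationally hard. In \emph{COLT}, 2012.

\bibitem[H\'ebert-Johnson et~al.(2018)]{hebert2018}
\'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem[Hu \& Vadhan(2025)]{hu2025}
L.~Hu and S.~Vadhan. Generalized and unified equivalences between hardness and pseudoentropy. arXiv:2507.05972, 2025.

\bibitem[Kalev \& Ta-Shma(2022)]{kalev2022}
I.~Kalev and A.~Ta-Shma. Unbalanced expanders from multiplicity codes. In \emph{APPROX/RANDOM}, 2022.

\bibitem[Kilian(1992)]{kilian1992}
J.~Kilian. A note on efficient zero-knowledge proofs and arguments. In \emph{STOC}, 1992.

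\bibitem[Kopparty(2015)]{kopparty2015}
S.~Kopparty. List-decoding multiplicity codes. \emph{Theory of Computing}, 2015.

\bibitem[Kopparty et~al.(2014)]{ksy2014}
S.~Kopparty, S.~Saraf, and S.~Yekhanin. High-rate codes with sublinear-time decoding. \emph{Journal of the ACM}, 2014.

\bibitem[Petrank(1994)]{petrank1994}
E.~Petrank. The hardness of approximation: Gap location. \emph{Computational Complexity}, 1994.

\bibitem[Qiao(2026)]{qiao2026}
M.~Qiao. Computational and statistical hardness of calibration distance. arXiv:2603.18391, 2026.

\bibitem[Sudan et~al.(2001)]{stv2001}
M.~Sudan, L.~Trevisan, and S.~Vadhan. Pseudorandom generators without the XOR lemma. \emph{Journal of Computer and System Sciences}, 2001.

\bibitem[Verma et~al.(2024)]{verma2024}
R.~Verma, V.~Fischer, and E.~Nalisnick. On calibration in multi-distribution learning. arXiv:2412.14142, 2024.

\bibitem[Wald et~al.(2021)]{wald2021}
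Y.~Wald, A.~Feder, D.~Greenfeld, and U.~Shalit. On calibration and out-of-domain generalization. In \emph{NeurIPS}, 2021.

\bibitem[Zhang et~al.(2024)]{zhang2024}
Z.~Zhang, W.~Zhan, Y.~Chen, S.~S. Du, and J.~D. Lee. Optimal multi-distribution learning. In \emph{COLT}, 2024.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:decode}}\label{app:decode}

Since $|A|<\nu^s$, there is a nonzero polynomial $P_0(Y_0,\dots,Y_{s-1})$, of degree less than $\nu$ in each variable, that vanishes on $A$. If $P_j$ is not constant, let $Y_{o_j}$ be the variable of largest index that occurs in it, and put $P_{j+1}=\partial P_j/\partial Y_{o_j}$. This derivative is nonzero because all individual degrees are less than $q$. The total degree drops at each step, so the sequence ends with a nonzero constant.

For $\varphi$ of degree less than $N$, write $P[\varphi]=P(\varphi,\varphi',\dots,\varphi^{(s-1)})\in\F[\lambda]$. Each $P_j[\varphi]$ has degree less than $s\nu N$, and its value at $a$ is $P_j(\jet_a\varphi)$.

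\paragraph{A Recursion} Suppose that $P_{j+1}(\omega)\ne0$. Let $\psi=\sum_{l<N}\psi_l\lambda^l$ satisfy $\jet_0\psi=\omega$ and $P_j[\psi]=0$, and write $o=o_j$. The coefficients $\psi_l=\omega_l/l!$ for $l\le o$ are determined by $\omega$. For $l\ge1$ with $o+l<N$, the coefficient of $\lambda^l$ in $P_j[\psi]$ is
\[
P_{j+1}(\omega)\,\frac{(o+l)!}{l!}\,\psi_{o+l}\ +\ \text{the coefficient of $\lambda^l$ in }P_j\Big[\sum_{l'<o+l}\psi_{l'}\lambda^{l'}\Big].
\]
Indeed, modulo $\lambda^{l+1}$ the truncation leaves $\psi,\dots,\psi^{(o-1)}$ unchanged, and it changes $\psi^{(o)}$ by $\frac{(o+l)!}{l!}\psi_{o+l}\lambda^l$. The factor multiplying $\psi_{o+l}$ is nonzero because $o+l<q$. Setting the displayed expression to zero therefore computes all coefficients of $\psi$ in turn from $\omega$ and $P_j$.

\paragraph{The Decoder} Given $\omega$, let $j$ be the least index with $P_j(\omega)\ne0$. If $j=0$, put $D_A(\omega)=0$. Otherwise let $D_A(\omega)$ be the output of the recursion for $\omega$ and $P_{j-1}$. Finding $P_0$ is a linear system in $\nu^s\le q^s$ unknowns, and the remaining steps also take time polynomial in $q^s$.

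\paragraph{Correctness} Fix $\varphi$, and let $j$ be the least index for which $P_j[\varphi]$ is not the zero polynomial. Discard the fewer than $s\nu N$ roots of $P_j[\varphi]$. For any other $a$, put $\omega=\jet_a\varphi$. Then $j$ is also the least index with $P_j(\omega)\ne0$. If $\omega\in A$, then $P_0(\omega)=0$, so $j\ge1$. The polynomial $\psi(\lambda)=\varphi(a+\lambda)$ satisfies $\jet_0\psi=\omega$ and $P_{j-1}[\psi]=0$. Hence $D_A(\omega)=\psi$. \qed

\section{Proof of Theorem~\ref{thm:table}}\label{app:table}

Take $\gamma$ from Theorem~\ref{thm:pcp}. By the assumption, there is $c>0$ such that the gap coloring problem has no deterministic algorithm running in time $O(2^{n^c})$. If $G$ has a coloring of value $1$, its instance is $\eps$-compatible by Proposition~\ref{prop:complete}. If all colorings have value at most $1-\gamma$, no set is revealing, and every predictor is $\eps$-trivial by Corollary~\ref{cor:extract}. Both statements hold for all parameters satisfying \eqref{eq:free}. It remains to bound the cost of writing the tables.

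A feature is a string of length $\ell=O\big(t(M+B(d+1)^2)\log q\big)$. For each string of this length, its probability under the feature marginal is found by counting solutions of linear systems in at most $(d+1)^M$ unknowns. The conditionals are found by enumeration, as in Lemma~\ref{lem:basic}. So the tables can be written in time polynomial in $2^\ell$, $K$ and $(d+1)^M$.

\paragraph{Part (a)} With the default parameters, $\ell=2^{O(\sqrt{\log n})}$, while $K$ and $(d+1)^M$ are polynomial in $n$. The tables take time $2^{n^{o(1)}}$ to write, and an algorithm as in (a) takes time $2^{n^{o(1)}}$ on them. This contradicts the choice of $c$.

\paragraph{Part (b)} Take a constant $m\ge4/c$, and put $r=\lceil n^{1/m}\rceil$ and $s=\lceil n^{1/(mM)}\rceil$. Then \eqref{eq:free} holds for large $n$. We have $B\le s^M=O(n^{1/m})$, $d=O(n^{1/m})$ and $q=n^{O(1)}$. Hence $\ell$ and $\log K$ are $O(n^{3/m}\log n)$. Writing the tables and running a polynomial-time algorithm on them takes time $2^{o(n^c)}$, again a contradiction.

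Finally, the calibrated forecasts of Proposition~\ref{prop:complete} are supported on at most $|E|^{kt}q^{tM+1}=n^{O(1)}$ labels. Since $\log K\ge s\ge n^{1/(mM)}$, this is at most $(\log K)^C$ for a constant $C$. \qed

\end{document}
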